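# WHERE SEMISMOOTH AND APPROXIMATELY STARSHAPED FUNCTIONS FAIL TO BE LIPSCHITZIAN

Claude

*Autonomous unpublished manuscript*

**Abstract:** For real-valued lower semicontinuous functions on $\mathbb R^n$ which are semismooth at every point in the sense of Ngai and Penot, the possible sets of discontinuity points and of non-Lipschitz points are determined. The former are polyhedra and the latter lie in countably many hyperplanes. The non-Lipschitz sets of continuous, everywhere approximately starshaped functions are determined in every Banach space. In a separable space they are all Haar null if and only if the space is reflexive.

**Key words:** *approximate starshapedness, Haar null set, Lipschitz continuity, polyhedron, reflexivity, semismoothness*

**Mathematics Subject Classification:** *49J52, 26B05, 46B10, 46T20*

## 1 Introduction

This paper asks at which points a semismooth function can fail to be Lipschitzian. For the functions of Mifflin [10], which underlie nonsmooth Newton methods ([14]), local Lipschitz continuity is part of the definition. Ngai and Penot [12] removed that requirement, and introduced the companion notions of approximate starshapedness and approximate straightness. They work at a single reference point, and [12, Example 3.9] is semismooth at the origin without being Lipschitzian around it. We impose these properties at every point and determine how much irregularity survives.

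For several neighboring classes none survives. A real-valued lower semicontinuous approximately convex function is locally Lipschitzian ([11]). So is a mapping on $\mathbb R^n$ with a *locally bounded* semismooth derivative ([4, 13]). Lassonde [5, 6] studied one-sided variants of semismoothness for lower semicontinuous functions and obtained Lipschitz properties along segments for some of them. The closest model for our question is the description of the discontinuities of functions which are continuous on all lines ([1, 2, 19]). There, as for the singular points of Clarke regular functions ([18]), the exceptional sets are covered by countably many Lipschitz hypersurfaces. From that literature we borrow the use of countable decompositions and of bumps accumulating on a prescribed set. We know of no earlier description of the non-Lipschitz sets for the classes of [12].

These sets turn out to obey *affine* constraints. Theorem 6.5 characterizes the pair formed by the discontinuity set and the non-Lipschitz set of a lower semicontinuous semismooth function $f:\mathbb R^n\to\mathbb R$. The first set is a polyhedron, and the second is covered by countably many hyperplanes. In the plane, every Cantor set on a line is a non-Lipschitz set, no Cantor set on a circle is, and even some countable compact sets are excluded. For continuous functions and $n\ge2$, the covering by hyperplanes persists when infinite limits are allowed in the definition of semismoothness (Theorem 7.1).

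For real-valued lower semicontinuous approximately starshaped functions, half-spaces replace hyperplanes, and the characterization holds in every Banach space (Theorem 4.1). It yields a criterion for the reflexivity of a separable space (Corollary 4.2). Continuous approximately straight functions are treated in spaces with a Lipschitzian $C^1$ bump (Theorem 5.2). For semismoothness itself we give no characterization in infinite dimensions; Example 6.9 shows that the finite-dimensional one fails in $\ell^2$.

## 2 Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space with closed unit ball $B_X$ and unit sphere $S_X$. Open and closed balls are written $B(x,r)$ and $B[x,r]$, and $\mathbb R^n$ is Euclidean, with unit sphere $S$. Hyperplanes are closed and affine. A *hyperplane piece* is a nonempty relatively open subset of a hyperplane. A *polyhedron* is a locally finite union of compact convex polytopes of $\mathbb R^n$; it may be empty or nonconvex. For $f:X\to\mathbb R$, let $D(f)$ be the set of discontinuity points, and let
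$$N(f):=\{x\in X: f\text{ is not Lipschitzian on any neighborhood of }x\}.$$
The latter set is closed.

We recall the definitions of [12], using the Fréchet subdifferential $\partial^-$. Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (l.s.c.) and finite at $x$. It is *semismooth at* $x$ if $(\langle x_k^*,u_k\rangle)$ has a finite limit whenever $u_k\to u\in S_X$, $t_k\to0_+$ and $x_k^*\in\partial^-f(x+t_ku_k)$. It is *extendedly semismooth at* $x$ if these limits exist in $[-\infty,+\infty]$. In Asplund spaces, every subdifferential between $\partial^-$ and Clarke's gives the same notion of semismoothness ([12, Prop. 3.6]).

The function $f$ is *approximately starshaped at* $x$ if for each $\varepsilon>0$ there is $\rho>0$ such that
$$f((1-t)x+tz)\le(1-t)f(x)+tf(z)+\varepsilon t(1-t)\|z-x\|\qquad\forall z\in B(x,\rho),\ t\in[0,1].\tag{2.1}$$
It is *approximately straight at* $x$ if both $f$ and $-f$ satisfy this condition. **When no point is mentioned, a property is required at every point where $f$ is finite.**

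We use two known theorems. The first is the Fréchet version of Zagrodny's mean value theorem. It implies that the domain of $\partial^-f$ is dense in that of $f$.

**Theorem 2.1** ([7, 17]; see [12, Thm 2.1]). *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be l.s.c. and finite at $a$, let $b\neq a$, and let $r\le f(b)$ be real. Then there are points $w_k$ converging to a point of $[a,b]$ and $w_k^*\in\partial^-f(w_k)$ with $\liminf_k\langle w_k^*,b-a\rangle\ge r-f(a)$.*

A subset of a separable space is *Haar null* if it lies in a Borel set all of whose translates are null for some Borel probability measure. Such sets form a $\sigma$-ideal containing the Lipschitz hypersurfaces.

**Theorem 2.2** ([8, 9]). *A separable Banach space is reflexive if and only if each of its closed convex subsets with empty interior is Haar null.*

## 3 Flat Sets and Supported Sets

A *gauge* on $N\subset X$ is any function $\delta:N\to(0,1]$. Given a gauge, $y\in N$ and $\eta>0$, put
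$$V(y,\eta):=\{0\}\cup\{x-y:\ x\in N,\ \delta(x)>\max(\eta,\|x-y\|)\}.$$

**Definition 3.1.** The set $N$ is *supported* if, for some gauge, $0\notin\operatorname{int}\overline{\operatorname{co}}\,V(y,\eta)$ for all $y\in N$ and $\eta>0$. It is *flat* if the same holds with $V(y,\eta)\cup-V(y,\eta)$ in place of $V(y,\eta)$.

Flat sets are supported, and both properties pass to subsets. Taking $\delta\equiv1$ shows that hyperplanes are flat and that boundaries of closed convex sets are supported.

**Proposition 3.2.** (a) *A set $N\subset\mathbb R^n$ is flat (resp. supported) if and only if there are unit vectors $\nu(y)$, $y\in N$, such that for each $x\in N$ one has $\langle\nu(y),x-y\rangle=0$ (resp. $\le0$) for all $y\in N$ close enough to $x$.*

(b) *A closed supported set is nowhere dense.*

(c) *A supported subset of a separable space is covered by the boundaries of countably many closed convex sets. A flat subset of $\mathbb R^n$ is covered by countably many hyperplanes.*

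*Proof.* (a) Given $\nu$, let $\delta(x)\le 1$ be the radius of a ball around $x$ on which the relation holds. Conversely, for each $\eta$ separation gives a unit linear form which vanishes (resp. is nonpositive) on $V(y,\eta)$. These sets increase as $\eta\to0_+$, so a cluster point of the forms serves as $\nu(y)$.

(b), (c) Let $P\subset\{\delta>1/m\}$ have diameter at most $1/m$. For $y\in P$ we have $P-y\subset V(y,1/m)$. Hence $P$ lies in the boundary of $\overline{\operatorname{co}}\,P$, and in a hyperplane if $N\subset\mathbb R^n$ is flat. In a separable space countably many such sets $P$ cover $N$, which proves (c). In any $X$, if $N$ contained a ball, Baire's theorem would give such a set $P$ which is a dense subset of an open ball. This contradicts the boundary property. □

The next lemma is a variant, with variable directions, of the principle that a function which is directionally Lipschitzian in enough directions is Lipschitzian (compare [15]).

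**Lemma 3.3.** *Let $f:X\to\mathbb R$ be l.s.c., $y\in X$ and $c,\rho>0$. Let $\mathcal V$ be a family of $1$-Lipschitzian maps $v:X\to X$ with $\|v(y)\|\le1$ and*
$$f(z+tv(z))\le f(z)+ct\qquad\forall z\in B(y,\rho),\ t\in[0,\rho].$$
*If $0\in\operatorname{int}\overline{\operatorname{co}}\{v(y):v\in\mathcal V\}$, then $y\notin N(f)$.*

*Proof.* Take $r\in(0,1]$ such that this closed convex hull contains $rB_X$, and put $\sigma:=\min(\rho,r/4)$. On $B(y,\sigma)$ we have $\|v(z)-v(y)\|\le r/4$ and $\|v(z)\|\le2$.

Let $q\in B(y,\sigma/2)$ and let $p$ satisfy $0<d:=\|p-q\|\le r\sigma/6$. With $t:=d/r$, choose a finite convex combination such that
$$\Big\|\sum_{i=1}^m\lambda_iv_i(y)-\frac{q-p}{t}\Big\|\le \frac r4.$$
Set $z_0:=p$ and $z_i:=z_{i-1}+t\lambda_iv_i(z_{i-1})$. By induction, $\|z_i-y\|<\sigma/2+d+2t\le\sigma$. Therefore
$$f(z_m)\le f(p)+cd/r,\qquad\|z_m-q\|\le t(r/4+r/4)=d/2.$$
Repeat the procedure from $z_m$, stopping if $q$ is reached. Lower semicontinuity gives $f(q)\le f(p)+2cd/r$. This applies to all distinct $p,q\in B(y,r\sigma/12)$. □

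Our two constructions share the following arrangement of balls. Let $N\neq\varnothing$ be closed and nowhere dense, with a gauge $\delta$. For $k\ge1$ let $Y_k$ be a maximal subset of $N$ with mutual distances at least $3/k$. To each index $i=(k,y)$ with $y\in Y_k$, said to be of *level* $k$, attach the set
$$A_i:=y+V(y,1/k)\subset N.$$
By induction on $k$, choose balls $B_i=B[z_i,r_i]$ which miss the balls of lower levels and satisfy
$$B[z_i,2r_i]\subset B(y,1/k)\setminus N.\tag{3.1}$$
Balls of level $k$ are at mutual distance at least $1/k$, so their union is closed, and it misses $N$. Consequently, *any $z_i\notin N$ close enough to $y$, and then any small enough $r_i$, will do.*

**Lemma 3.4.** *The balls $B_i$ are disjoint and locally finite in $X\setminus N$. Each point of $N$ is a limit of centers whose levels tend to infinity. For $x\in N$ and $m\ge1$ there is $\rho>0$ such that, if $B_i$ meets $B(x,\rho)$, then $i$ has level at least $m$ and $x\in A_i$.*

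*Proof.* The first two assertions follow from the construction and the maximality of $Y_k$. For the last one we may assume $2/m<\delta(x)$. Take $\rho\le1/m$ such that $B(x,\rho)$ misses all balls of level less than $m$. If it meets $B_i$, with $i=(k,y)$, then $1/k<\delta(x)$ and $\|x-y\|<\rho+1/k<\delta(x)$. □

## 4 Approximate Starshapedness

**Theorem 4.1.** *For a closed subset $N$ of a Banach space $X$, the following are equivalent:*

(a) *$N=N(f)$ for some l.s.c. approximately starshaped $f:X\to\mathbb R$;*

(b) *$N=N(f)$ for some continuous approximately starshaped $f:X\to\mathbb R$;*

(c) *$N$ is supported.*

*Proof.* Clearly (b)⇒(a).

(a)⇒(c) For $x\in N$ choose $\delta(x)\le1/2$ so that, on $B(x,2\delta(x))$, relation (2.1) holds with $\varepsilon=1$ and $f\ge f(x)-1$. For $z$ in this ball and $t\in[0,1]$,
$$f(z+t(x-z))\le f(z)+t(f(x)-f(z))+t\|x-z\|\le f(z)+2t.$$
Fix $y\in N$ and $\eta>0$. If $\delta(x)>\max(\eta,\|x-y\|)$, the ball contains $B(y,\eta)$. Lemma 3.3, applied to the corresponding maps $z\mapsto x-z$ and to the zero map, gives $0\notin\operatorname{int}\overline{\operatorname{co}}\,V(y,\eta)$.

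(c)⇒(b) We may assume $N\ne\varnothing$. For $i=(k,y)$, the point $y$ is not interior to $\overline{\operatorname{co}}A_i$, and $N$ is nowhere dense. Thus we can take $z_i\notin N\cup\overline{\operatorname{co}}A_i$. By strict separation, for $r_i$ small there is $\ell_i\in X^*$ with
$$\|\ell_i\|=k,\qquad\ell_i(w-x)>0\quad\forall w\in B_i,\ x\in A_i.\tag{4.1}$$
Define
$$h_i(w):=\max(\ell_i(w-z_i),0)+\frac{\|w-z_i\|-r_i}{k},\qquad b_i:=\min(h_i,0),\qquad f:=\inf_ib_i.$$

Each $b_i$ vanishes outside $B_i$. Near a point of $X\setminus N$, the function $f$ therefore equals $0$ or a single $b_i$, and is Lipschitzian. The function $b_i$ is convex near each point where $h_i\ne0$. At a zero of $h_i$ it satisfies (2.1) with $\varepsilon=0$, because $h_i$ is convex. Hence $f$ is approximately starshaped off $N$. Near $z_i$ we have $f=h_i$, whose Lipschitz constant on every neighborhood of $z_i$ is at least $k$. By Lemma 3.4, $N(f)=N$.

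Now let $x\in N$, take $m,\rho$ as in Lemma 3.4, and let $v\in S_X$. If $x+[0,\rho)v$ meets $B_i$, then $k\ge m$ and $\ell_i(v)>0$ by (4.1). It follows that $s\mapsto b_i(x+sv)+s/m$ is nondecreasing on $[0,\rho)$. This is trivially true for the other indices. So $\varphi(s):=f(x+sv)$ is nonpositive, vanishes at $0$, and $\varphi(s)+s/m$ is nondecreasing. In particular $|\varphi(s)|\le s/m$, so $f$ is continuous at $x$. Finally, for $t\in[0,1]$,
$$\varphi(ts)-t\varphi(s)=(1-t)\varphi(ts)+t(\varphi(ts)-\varphi(s))\le t(1-t)s/m,$$
which is (2.1) with $\varepsilon=1/m$. □

**Corollary 4.2.** *A separable Banach space is reflexive if and only if every continuous approximately starshaped function on it is locally Lipschitzian outside a Haar null set.*

*Proof.* The boundary of a closed convex set with interior points is locally a Lipschitz hypersurface, hence is Haar null. In a reflexive space, Theorem 2.2 covers the other closed convex sets, and Theorem 4.1 and Proposition 3.2(c) apply. A nonreflexive space contains a closed convex set with empty interior which is not Haar null. This set is its own boundary, so it is of the form $N(f)$ by Theorem 4.1. □

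## 5 Approximate Straightness

Let us say that $f:X\to\mathbb R$ is *ray-Lipschitzian at* $x$ if there are $c,\rho>0$ such that $t\mapsto f(x+tv)$ is $c$-Lipschitzian on the open interval $(0,\rho)$ for every $v\in S_X$.

**Proposition 5.1.** *Let $f:X\to\mathbb R$ be l.s.c. and ray-Lipschitzian. Then $N(f)$ is flat. If $f$ is continuous on an open set $U$, then $N(f)\cap U$ contains no hyperplane piece.*

*Proof.* Choose $\delta(x)\le1$ so that the definition holds at $x$ with $c=1/\delta(x)$ and $\rho=3\delta(x)$. Then
$$|f(z+t(x-z))-f(z)|\le2|t|\qquad\forall z\in B(x,2\delta(x)),\ |t|\le1/2.$$
Flatness follows as in Theorem 4.1, using the maps $z\mapsto\pm(x-z)$.

Let $W\subset U$ be a piece of a hyperplane $H$. Let $E_m$ be the set of $x\in W$ such that $B(x,1/m)\subset U$ and $f$ is $m$-Lipschitzian on $[x,z]$ for all $z\in B(x,1/m)$. By continuity, these sets cover $W$ and are closed in $W$. Baire's theorem gives $m$, $y\in W$ and $0<\sigma<1/(6m)$ with $H\cap B(y,6\sigma)\subset E_m$. Write $H=y+\ker\ell$ with $\|\ell\|=1$.

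Suppose that $a,b\in B(y,\sigma)$ are distinct and $|\ell(a-b)|\ge\|a-b\|/5$. The line through them meets $H$ within distance $5\sigma$ of both, hence at a point of $E_m$. Thus $|f(a)-f(b)|\le m\|a-b\|$.

Take $e\in S_X$ with $\ell(e)\ge1/2$. For $p,q\in B(y,\sigma/9)$ at distance $d>0$, put $w:=p+4de\in B(y,\sigma)$. The preceding estimate applies to $(w,p)$ and to $(w,q)$, so $|f(p)-f(q)|\le9md$. Hence $y\in W\setminus N(f)$. □

The hypothesis on $X$ in the next statement holds in Hilbert spaces and in spaces with separable dual ([3]).

**Theorem 5.2.** *Suppose $X$ carries a nonzero Lipschitzian $C^1$ function with bounded support. For a closed set $N\subset X$, the following are equivalent:*

(a) *$N=N(f)$ for some continuous approximately straight $f:X\to\mathbb R$;*

(b) *$N=N(f)$ for some $f$ which is Fréchet differentiable on $X$, of class $C^1$ off $N$, approximately straight and semismooth;*

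(c) *$N$ is flat and contains no hyperplane piece.*

*The implication (a)⇒(c) holds in every Banach space.*

*Proof.* Clearly (b)⇒(a).

(a)⇒(c) Fix $x$ and put $\varphi(s):=f(x+sv)-f(x)$ for $v\in S_X$. For some $\sigma>0$ independent of $v$, we have $|\varphi(\sigma)|\le1$ and
$$|\varphi(s)-(s/t)\varphi(t)|\le s(t-s)/t\qquad(0<s\le t\le\sigma).$$
Taking $t=\sigma$ gives $|\varphi(s)|\le cs$ with $c:=1+1/\sigma$. The same inequality then gives $|\varphi(t)-\varphi(s)|\le(c+1)(t-s)$. So Proposition 5.1 applies.

(c)⇒(b) Assume $N\ne\varnothing$. We claim that the balls of Section 3 can be chosen together with $\ell_i\in X^*$ such that, for $i=(k,y)$,
$$\|\ell_i\|=k,\qquad|\ell_i(x-z_i)|\le r_i/k\quad\forall x\in A_i.\tag{5.1}$$
Write $V:=V(y,1/k)$. If the span of $V$ is not dense, let $\ell_i$ of norm $k$ vanish on $V$. Since $N$ contains no hyperplane piece, we can take $z_i\in(y+\ker\ell_i)\setminus N$ as close to $y$ as needed.

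If the span is dense, take $z_i\in(y+\operatorname{span}V)\setminus N$, which is possible since $N$ is closed and nowhere dense, and fix $r_i$. The set $K:=\overline{\operatorname{co}}(V\cup-V)$ satisfies $z_i-y\in MK$ for some $M>0$, and it omits points arbitrarily close to $0$. Separating such a point from $K$ gives $\ell_i$ of norm $k$ with $|\ell_i|\le r_i/(k(1+M))$ on $K$. This proves the claim.

Our hypothesis provides a $\Lambda$-Lipschitzian $C^1$ function $\beta:X\to[0,1]$ with $\beta(0)=1$ which vanishes outside $\frac12B_X$. Put $\psi(\tau):=\tau/(1+\tau^2)$, so that $|\psi(\tau)|$, $|\psi'(\tau)|$ and $|\tau\psi'(\tau)|$ are at most $1$. With $a_i:=r_i/k$, define
$$b_i(w):=a_i\,\beta\Big(\frac{w-z_i}{r_i}\Big)\,\psi\Big(\frac{\ell_i(w-z_i)}{a_i}\Big),\qquad f:=\sum_ib_i.$$
Then $f$ is of class $C^1$ off $N$ and $f'(z_i)=\ell_i$, so $N(f)=N$.

Let $w\in B_i$ and $x\in A_i$. By (3.1), $\|w-x\|\ge r_i$. Setting $\tau:=\ell_i(w-z_i)/a_i$, we have $\ell_i(w-x)=a_i\tau+\ell_i(z_i-x)$. Thus (5.1) gives $|\psi'(\tau)\ell_i(w-x)|\le2a_i$, and
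$$|b_i(w)|\le\frac{\|w-x\|}k,\qquad|b_i'(w)(w-x)|\le\frac{\Lambda+2}{k}\|w-x\|.$$
By Lemma 3.4, the first estimate shows that $f$ has Fréchet derivative $0$ at each $x\in N$. The second one then shows that
$$(f'(w)-f'(x))(w-x)=o(\|w-x\|)\qquad(w\to x).\tag{5.2}$$
This also holds for $x\notin N$, so $f$ is semismooth.

Finally, given $\varepsilon>0$, for $z$ near $x$ relation (5.2) makes
$$\theta(s):=f(x+s(z-x))-f(x)-sf'(x)(z-x)$$
Lipschitzian on $[0,1]$ with constant $\varepsilon\|z-x\|$. Therefore
$$|\theta(t)-t\theta(1)|\le(1-t)|\theta(t)|+t|\theta(1)-\theta(t)|\le2\varepsilon t(1-t)\|z-x\|,$$
and $f$ is approximately straight. □

## 6 Semismoothness

We first convert bounds on subgradients into estimates along rays.

**Lemma 6.1.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be l.s.c., let $\Omega\subset S$ be relatively open, and let $x\in\mathbb R^n$, $\alpha\in\mathbb R$, $\rho>0$. Suppose $\langle z^*,v\rangle\le\alpha$ (resp. $\ge\alpha$) whenever $v\in\Omega$, $t\in(0,\rho)$ and $z^*\in\partial^-f(x+tv)$. Then $t\mapsto f(x+tv)-\alpha t$ is nonincreasing (resp. nondecreasing) on $(0,\rho)$ for every $v\in\Omega$.*

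*Proof.* Fix $v\in\Omega$ and $0<s<t<\rho$. The map $\Phi(\tau,w):=x+\tau(v+w)/\|v+w\|$ is a diffeomorphism of $(0,\infty)\times v^\perp$ onto an open half-space. The Fréchet subgradients of $f\circ\Phi$ at $(\tau,w)$ have first component $\langle z^*,(v+w)/\|v+w\|\rangle$, with $z^*\in\partial^-f(\Phi(\tau,w))$. Near $[s,t]\times\{0\}$ this component is at most (resp. at least) $\alpha$. Set $f\circ\Phi$ equal to $+\infty$ outside a compact neighborhood of this segment. Apply Theorem 2.1 from $(s,0)$ to $(t,0)$ (resp. from $(t,0)$ to $(s,0)$). If the value at the initial point is infinite, there is nothing to prove. □

Let $f:\mathbb R^n\to\mathbb R$ be l.s.c. and extendedly semismooth at $x$. Since the domain of $\partial^-f$ is dense, sequences as in the definition exist for each $u\in S$. Interlacing them shows that their limit $g_x(u)$ depends only on $u$. Thus, for each closed neighborhood $J$ of $g_x(u)$, there are an open neighborhood $\Omega$ of $u$ in $S$ and $\rho>0$ such that all the numbers $\langle z^*,v\rangle$ of Lemma 6.1 belong to $J$. In particular $g_x(\Omega)\subset J$, so $g_x:S\to[-\infty,+\infty]$ is continuous.

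If $f$ is semismooth at $x$, Lemma 6.1 and the compactness of $S$ now give, for each $\varepsilon>0$, some $\rho>0$ such that
$$|f(x+sv)-f(x+tv)-(s-t)g_x(v)|\le\varepsilon|s-t|\qquad\forall v\in S,\ s,t\in(0,\rho).\tag{6.1}$$
Hence $f$ is ray-Lipschitzian at $x$.

Call a function $\omega$ on $\mathbb R^n$ *locally conical* if for each $x$ there is $\rho>0$ such that $t\mapsto\omega(x+tv)$ is constant on $(0,\rho)$ for every $v\in S$. For indicators of closed sets, the following lemma is classical in piecewise linear topology ([16, Ch. 2]).

**Lemma 6.2.** *A locally conical function $\omega$ takes finitely many values on each compact set, and every closed set of the form $\omega^{-1}(Z)$ is a polyhedron.*

*Proof.* We show that on each compact set $K$, the value of $\omega$ is determined by the signs ($-$, $0$ or $+$) of finitely many affine functions. Both assertions follow; for the second one, let $K$ run through the cubes of a grid and take the closures of the resulting cells.

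We argue by induction on $n$, the case $n=0$ being trivial. Take a given point as the origin, and a cube $Q$ centered there and contained in $B(0,\rho)$. The restriction of $\omega$ to the hyperplane of a facet of $Q$ is locally conical. The induction hypothesis gives affine functions on each facet, and these extend to linear forms on $\mathbb R^n$. Add the forms $z_i$ and $z_i\pm z_j$.

Two nonzero points of $Q$ with the same signs project radially onto a common facet, at points with the same signs. So they have the same value of $\omega$. The origin is singled out by the forms $z_i$. Finally, cover $K$ by finitely many such cubes and add the affine functions defining them. □

**Proposition 6.3.** *Let $f:\mathbb R^n\to\mathbb R$ be l.s.c. and semismooth. Then the oscillation of $f$ is locally conical, and $D(f)$ is a polyhedron.*

*Proof.* The oscillation is the upper semicontinuous function $\omega:=\bar f-f$, with values in $[0,+\infty]$, where $\bar f(z):=\inf_{r>0}\sup f(B(z,r))$. Write (6.1) for $(s',t,v')$ and let $(s',v')\to(s,v)$. Since $g_x$ is continuous,
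$$\bar f(x+sv)\le\bar f(x+tv)+(s-t)g_x(v)+\varepsilon|s-t|.$$
Using (6.1) once more, we get
$$\omega(x+sv)\le\omega(x+tv)+2\varepsilon|s-t|\qquad\forall v\in S,\ s,t\in(0,\rho).\tag{6.2}$$

Let $\rho_1$ correspond to $\varepsilon=1$. On $(0,\rho_1)$, the function $t\mapsto\omega(x+tv)$ is either identically infinite or Lipschitzian. In the latter case apply (6.2) at the base point $x+t_0v$, with $t_0\in(0,\rho_1)$ and $\varepsilon$ arbitrary. By continuity, the right derivative at $t_0$ is $0$. The function is therefore constant.

By Lemma 6.2, on each compact set $D(f)=\{\omega>0\}$ coincides with $\{\omega\ge c\}$ for some $c>0$. Hence $D(f)$ is closed, and is a polyhedron. □

**Lemma 6.4.** *Let $D\subset N\subset\mathbb R^n$ be closed, with $N$ flat. If $N\setminus D$ contains no hyperplane piece, neither does its closure.*

*Proof.* Suppose the closure contains a piece $W$ of $H$. By Baire's theorem there are $m$ and an open ball $B$ of diameter at most $1/m$ such that $\varnothing\ne H\cap B\subset W$ and $\{\delta>1/m\}\cap H$ is dense in $H\cap B$. For $y\in N\cap B$, the set $y+V(y,1/m)$ lies in a hyperplane and contains both $y$ and a dense subset of $H\cap B$. Thus $y\in H$. So $(N\setminus D)\cap B=(H\cap B)\setminus D$ is relatively open in $H$. It is nonempty because $B$ meets the closure of $N\setminus D$, a contradiction. □

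We can now answer the question of the introduction.

**Theorem 6.5.** *For subsets $D,N$ of $\mathbb R^n$, the following are equivalent:*

(a) *there is an l.s.c. semismooth $f:\mathbb R^n\to\mathbb R$ with $D(f)=D$ and $N(f)=N$;*

(b) *$N$ is closed and flat, $D$ is a polyhedron contained in $N$, and $N\setminus D$ contains no hyperplane piece.*

*In particular, $N$ is then covered by countably many hyperplanes.*

*Proof.* (a)⇒(b) Use Proposition 6.3, relation (6.1), and Proposition 5.1 with $U:=\mathbb R^n\setminus D$.

(b)⇒(a) Lemma 6.4 and Theorem 5.2 give a differentiable semismooth function $h$ with $N(h)=\overline{N\setminus D}$. Let $f:=h-1$ on $D$ and $f:=h$ elsewhere. Since $D$ is closed and nowhere dense, $f$ is l.s.c., $D(f)=D$ and $N(f)=N$. Near any point $x$, the function $f-h$ is constant on the open rays issuing from $x$. So, for $t>0$ small and all $v\in S$, each $z^*\in\partial^-f(x+tv)$ satisfies $\langle z^*,v\rangle=h'(x+tv)v$. Hence $f$ is semismooth. □

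The same rigidity governs closed domains.

**Proposition 6.6.** *If an l.s.c. semismooth function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ has a closed domain, this domain is a polyhedron. The indicator function of a closed set is semismooth if and only if the set is a polyhedron.*

*Proof.* Let $f(x)$ be finite. By compactness of $S$, the numbers $\langle z^*,v\rangle$ of Lemma 6.1 are bounded for $\Omega=S$ and some $\rho>0$. Thus $f$ is either finite or identically infinite on each segment $x+(0,\rho)v$. As the domain is closed, its indicator is locally conical, and Lemma 6.2 applies. Conversely, for the indicator of a polyhedron these numbers vanish when $\rho$ is small. □

**Remark 6.7.** Extended semismoothness of an indicator is the same as semismoothness, as one sees by interlacing with zero subgradients. The indicator of a disc thus has neither property. The statement about arbitrary closed proper convex functions in the introduction of [12] therefore needs a restriction at boundary points of the domain.

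**Example 6.8.** If $C\subset\mathbb R$ is a Cantor set, then $C\times\{0\}=N(f)$ for a differentiable semismooth $f$ on $\mathbb R^2$. The function $(s,t)\mapsto f(s,t-s^2)$ is not semismooth, since countably many lines cannot cover an uncountable subset of a parabola. In $\mathbb R^3$, a circle is the non-Lipschitz set of a continuous semismooth function, while an arc of a helix is not.

For $T:=\{0\}\cup\{1/j:j\ge1\}$, the countable set $T\times T$ is not flat. Indeed, for $i$ large and then $j$ large, the vector $\nu(1/i,1/j)$ of Proposition 3.2 would be orthogonal to both $(1/i,1/j)$ and $(0,1/j)$.

**Example 6.9.** Flatness is not necessary in $X=\ell^2$, with basis $(e_j)$. Split $\mathbb N$ into infinite sets $J_k$, $k\ge1$, and mark one index in each. Choose $w_j\in\frac14B_X$ so that each family $(w_j)_{j\in J_k}$ is dense in that ball. Put $a_j:=e_j+w_j$ and $\lambda:=1/20$.

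Let $N$ consist of the series $\sum_k\lambda^ka_{j_k}$ with all $j_k\in J_k$ unmarked. Let $Z$ consist of the analogous finite sums in which the last index, and only that one, is marked. If the indices of $p,q\in N\cup Z$ first differ at place $k$, then $\|p-q\|\le3\lambda^k$, and some coordinate of $p-q$ with index in $J_k$ has modulus at least $\lambda^k/4$. In particular, $N$ is closed.

Each nonempty relatively open subset of $N$ contains a translate of $\{\lambda^ka_j:j\in J_k\text{ unmarked}\}$ for some $k$. Since $e_j\to0$ weakly, its closed convex hull contains a ball. For any gauge, some set $\{\delta>1/m\}$ is dense in such an open subset of diameter at most $1/m$. So $N$ is not flat.

Around each point of $Z$ with $k$ terms, place a smooth bump of radius $\lambda^k/10$, height at most $1/k$ and Lipschitz constant at least $k$. The supports are disjoint and locally finite off $N$, so the sum $f$ is continuous, is smooth off $N$, and has $N(f)=N$. As $w$ tends to $x\in N$ within these supports, $(w-x)/\|w-x\|$ has a coordinate of modulus at least $1/32$ whose index tends to infinity. These directions have no cluster point. Hence $f$ vanishes on a truncated open cone at $x$ around each direction, and $f$ is semismooth.

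## 7 Extended Semismoothness

One might suspect that the hyperplanes arise only from the finiteness of the limits $g_x(u)$. For continuous functions in dimension at least two, this is not so.

**Theorem 7.1.** *Let $n\ge2$ and let $f:\mathbb R^n\to\mathbb R$ be continuous and extendedly semismooth. Then $N(f)$ is covered by countably many hyperplanes.*

*Proof.* Lemma 6.1 and continuity give two facts.

(i) If $g_x(u)$ is finite, there is an integer $m\ge1$ such that $f$ is $m$-Lipschitzian on $[x,x+v/m]$ for all $v\in S\cap B(u,1/m)$.

(ii) If $g_x(u)=\pm\infty$, then $(f(x+tv)-f(x))/t\to\pm\infty$ as $(t,v)\to(0_+,u)$.

If $g_x$ is nowhere finite, it is constant, because $S$ is connected. By (ii) and compactness, $x$ is then a strict local extremum. There are only countably many such points. At every other point, $g_x$ is finite somewhere on a fixed countable dense subset of $S$. Those points are thus covered by countably many sets $P$ such that the conclusion of (i) holds on $P$ with a single pair $(u,m)$ and $\operatorname{diam}P<1/(5m^2)$.

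The function $f$ is Lipschitzian on such a set $P$. Indeed, for $x,x'\in P$ at distance $d>0$, put $z:=x+4mdu$. Then $\|z-x'\|\le5md<1/m$, and the direction of $z-x'$ is within $1/(2m)$ of $u$. Applying (i) at $x$ and at $x'$ gives $|f(x)-f(x')|\le9m^2d$.

We claim that for $x\in P$ there is $\delta(x)\in(0,1]$ such that every $y\in P$ with $0<\|y-x\|<\delta(x)$ has a neighborhood whose points $z$ satisfy
$$|f(z+t(x-z))-f(z)|\le|t|\qquad(|t|\le1/2).\tag{7.1}$$
Otherwise there are counterexamples $y_j\to x$ with $(y_j-x)/\|y_j-x\|\to u'$. Since $f$ is Lipschitzian on $P$, (ii) shows that $g_x(u')$ is finite. But then (i), applied to $u'$, gives (7.1) near $y_j$ for large $j$.

Split $P$ into countably many sets $Q$, each satisfying $\delta>1/j$ on $Q$ and $\operatorname{diam}Q\le1/j$ for some $j$. Suppose $Q$ lies in no hyperplane, and let $y\in Q$. There are $x_1,\dots,x_n\in Q$ such that the vectors $x_i-y$ form a basis. By (7.1), Lemma 3.3 applies to the $2n$ maps $z\mapsto\pm(x_i-z)$, so $y\notin N(f)$. Thus each $Q$ either lies in a hyperplane or misses $N(f)$. □

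**Example 7.2.** The assumption $n\ge2$ is needed. Let $C$ be the middle-thirds Cantor set and $f(t):=\int_0^t\operatorname{dist}(s,C)^{-1/4}\,ds$. The integral is finite because $\sum_k2^k3^{-3k/4}<\infty$. Since the integrand is continuous with values in $(0,+\infty]$, the function $f$ is extendedly semismooth. Yet $N(f)=C$ is uncountable.
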